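# Beyond Quantile Estimation: Minimax Rates for Learning a Pivotal Conformal Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal score is *pivotal* when one threshold gives the nominal coverage at every covariate value. Guarantees for learned scores usually assume that such a score can be estimated at a given rate. We determine what its mere existence is worth. Suppose that the conditional response law is $\beta$-Hölder in a $d$-dimensional covariate, $\beta\le1$, and that some band with $s$-Hölder endpoints, $s\ge\beta$, has exact conditional coverage. With $m$ observations, the minimax rate for the integrated conditional-coverage error of the realized band is $m^{-1/\kappa}$, where
$$\kappa=2+\max\Big\{\frac ds,\ \frac d{2\beta},\ \frac12\Big(\frac d\beta+\frac ds-1\Big)\Big\},$$
up to a logarithmic factor when $s=d$. For every $s>\beta$ this is polynomially faster than $m^{-\beta/(2\beta+d)}$, which we show cannot be improved by thresholding a fixed interval score or by tracking the equal-tailed oracle. The rate is attained in polynomial time, with controlled length and with the distribution-free guarantee of randomly localized conformal prediction. Local regularity is indispensable: without it no band is uniformly consistent, even when one of two known intervals is exactly valid.

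**MSC2020 subject classifications:** Primary 62G15; secondary 62C20, 62G08.

## 1 Introduction

Conformal prediction turns any score into a prediction set whose coverage, averaged over the covariate, is at least $1-\alpha$ [23]. One would like the stronger property
$$\mathbb P\{Y\in C(x)\mid X=x\}=1-\alpha,\qquad x\in\mathcal X,\tag{1}$$
but no informative procedure has it for every distribution [3, 16]. The question is therefore how quickly (1) can be approached, and under which structure.

There are two standard routes. One calibrates a fixed score near the test point, as in randomly localized conformal prediction (RLCP) [10, 11]. The other learns a score that is nearly pivotal, as in conformalized quantile regression (CQR) [20]. Conrad et al. [7] analyse the realized RLCP set along both. For a fixed score and $m$ observations, they obtain the rate $m^{-\beta/(2\beta+d)}$. For a learned score, their bound is a calibration term plus an assumed uniform distance to a pivotal target. They conclude that localization then contributes little.

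Our aim is to replace that assumed distance by a minimax theorem. This is not a quantile regression problem. For a band $[a_1(x),a_2(x)]$, condition (1) is one equation in two unknown functions, and the split of $\alpha$ between the two tails may vary with $x$. Thus pivotality does not identify the band. Moreover, a smooth pivotal band can exist when the conditional quantiles are rough.

We first treat an arbitrary class of candidate sets. We estimate each candidate's squared coverage error by multiplying two independent local estimates. For a fixed number of candidates and cells of side $h$, the leading terms of the squared error are
$$h^{2\beta}+\frac1{mh^{d/2}},\tag{2}$$
whereas localized calibration gives $h^{2\beta}+1/(mh^d)$. Theorem 1 extends (2) to general classes. Theorem 2 shows that a final RLCP step preserves this accuracy.

We next assume that some band with $s$-Hölder endpoints is pivotal. Theorems 3 and 4 show that the minimax rate is
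$$\max\Big\{m^{-s/(2s+d)},\ \ m^{-2/(3+d/\beta+d/s)},\ \ m^{-2\beta/(4\beta+d)}\Big\}.\tag{3}$$
The first term is the cost of estimating an identified band. The last is the rate of nonparametric testing. The middle term couples the two smoothness indices. For $d=10$, $\beta=1$ and $s=2$, the optimal rate is $m^{-1/9}$. Fixed scores are limited to $m^{-1/12}$, while an identified band would allow $m^{-1/7}$.

Two conclusions follow. Conditional coverage of the realized band can be attained faster than the equal-tailed oracle can be estimated. Also, localization keeps a central role under pivotality, because it is the means of finding the pivotal score. Section 2 compares these results with earlier work. The paper is theoretical and reports no experiments.

## 2 Related Work

Localized and conditional calibration choose a covariate-dependent threshold for a given score [9, 10, 11]. CQR and distributional conformal prediction estimate a pivotal score with prescribed tail levels [6, 20]. The bounds in [7, 17] separate calibration error from score-estimation error. Ohn [18] proves that $m^{-\beta/(2\beta+d)}$ is optimal, up to logarithms, for the realized coverage of volume-accurate sets over all $\beta$-smooth conditional densities, $\beta\ge1$. No smoother pivotal band is assumed there.

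The closest comparison is Bao et al. [2], who minimize mean squared coverage error over a class of sets using the adversarial method of [8]. Apart from a confidence term, their Theorem 4.1 bounds this error by a multiple of
$$\text{best error in the class}+\eta^2+\delta_{\mathcal F}^2+\delta_{\mathcal G}^2 .\tag{4}$$
Here $\eta$ and $\delta_{\mathcal F}$ are the approximation error and critical radius of a class of test functions, and $\delta_{\mathcal G}$ is the critical radius of a product class. For piecewise-constant test functions and Hölder coverage profiles, $\eta^2+\delta_{\mathcal F}^2$ has order $h^{2\beta}+1/(mh^d)$. Hence (4) does not improve on $m^{-\beta/(2\beta+d)}$, however small the class of sets. Theorem 1 removes this barrier. Their framework, on the other hand, permits more general conditioning variables. Length minimization under conditional constraints is studied in [15].

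Several of our tools have earlier uses.

- Removing the diagonal of a quadratic criterion underlies specification tests [24] and jackknife instrumental variables [1]. Products of split-cell averages appear in [4, 21].
- The testing exponent in (3) is Ingster's [12].
- Evaluating the set at $x$ on neighbouring responses is used in [18], as is a coarse volume restriction in the lower bound.
- Lower bounds in which two perturbations share random signs come from functional estimation [14, 19].

To our knowledge, the rate (3) and its middle regime are new.

## 3 Learning a Score by Localization

### 3.1 Setting and notation

**Data and conditional laws.** Let $\mathcal X=[0,1]^d$, $\mathcal Y=[0,1]$ and $\alpha\in(0,1/2)$. We observe an i.i.d. training sample of size $m\ge2$ from $P$, and an independent calibration sample of size $n$. Write $P_x$ for the law of $Y$ given $X=x$, and $|E|$ for Lebesgue measure.

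**P1.** $P_X$ has a density with values in $[p_{\min},p_{\max}]$, where $0<p_{\min}\le1\le p_{\max}$.

**P2.** $P_x$ has a density $p(\cdot\mid x)$ on $\mathcal Y$ with values in $[\mu_{\rm low},\mu_{\rm up}]$, where $0<\mu_{\rm low}<1<\mu_{\rm up}$.

**P3.** For some $L>0$ and $\beta\in(0,1]$, and all $x,x'$, we have $\int|p(y\mid x)-p(y\mid x')|\,dy\le L\|x-x'\|^\beta$.

Apart from the choice of domain and the bound $p_{\max}$, these are the conditions of the CQR example in [7]. Constants called *structural*, including those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $\alpha$ and the constants in the assumptions.

**Rules and their errors.** A *rule* is a map $x\mapsto C(x)\subseteq\mathcal Y$ with measurable graph. It is a *band* if every $C(x)$ is an interval. Define
$$e_C(x)=P_x(C(x))-(1-\alpha),\qquad \operatorname{Len}(C)=\int|C(x)|\,P_X(dx),$$
and let $\|\cdot\|_p$ be the $L^p(P_X)$ norm. For a fitted rule, these quantities are evaluated with the data and all auxiliary randomness held fixed.

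A rule is *pivotal* if $e_C=0$ almost everywhere. A band $C=[a_1,a_2]$ has the score $S_C(x,y)=\max\{a_1(x)-y,\,y-a_2(x)\}$. The band is pivotal exactly when $S_C$ is pivotal in the sense of [7], with pivot zero.

**The criterion.** Partition $\mathcal X$ into cubic cells of side $h$, where $1/h$ is an integer. Put
$$k=\max\{1,\lfloor p_{\min}mh^d/4\rfloor\},\qquad \pi=\min\{1,(mh^d)^2\}.$$
A cell $B$ is *full* if it contains at least $2k$ training covariates. In that case, let $\widehat P_B$ and $\widehat P'_B$ be the empirical laws of its first $k$ and next $k$ responses. Define
$$\widehat Q(C)=\frac1\pi\sum_{B\text{ full}}\int_B\big\{\widehat P_B(C(x))-(1-\alpha)\big\}\big\{\widehat P'_B(C(x))-(1-\alpha)\big\}\,dx.\tag{5}$$

Let $\mathcal C$ be a class of rules, with the distance
$$\rho(C,C')=\Big(\int|C(x)\triangle C'(x)|^2dx\Big)^{1/2}.$$
For $j=1,\dots,J$, let $\mathcal C_j\subseteq\mathcal C$ be a finite $2^{-j}$-net. Fix $\delta\in(0,1)$ and numbers $H_j\ge\log\#\mathcal C_j+j+\log(8/\delta)$. Set
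$$\Psi_{m,h}=\frac1{mh^{d/2}}\sum_{j=1}^J\sqrt{2^{-j}H_j}+\Big(\frac1m+\frac1{m^2h^d}\Big)\sum_{j=1}^JH_j,\qquad \varepsilon^2=4^{-J}+h^{2\beta}+\Psi_{m,h}.\tag{6}$$
Call $C\in\mathcal C_J$ *feasible* if $\widehat Q(C)\le(\min_{\mathcal C_J}\widehat Q)_++\Gamma\varepsilon^2$, for a constant $\Gamma$. The learned rule $\widetilde C$ minimizes $m^{-1}\sum_i|C(X_i)|$ among feasible rules.

**Calibration.** We use RLCP with bandwidth $b\in(0,1]$ and the following kernel.

**K1.** $K$ is a bounded symmetric probability density supported in the unit ball.

Given a band $C$, let $S_i=S_C(X_i,Y_i)$ be the calibration scores. Draw $V\sim K$ independently. At $x$, use the centre $x+bV$ and the weights $w_i=K((X_i-x-bV)/b)$ and $w_0=K(V)$. With $\inf\emptyset=+\infty$, set
$$\hat q=\inf\Big\{t:\sum_{i=1}^nw_i\mathbf 1\{S_i\le t\}\ge(1-\alpha)\sum_{i=0}^nw_i\Big\},\qquad \widehat C(x)=\{y\in\mathcal Y:S_C(x,y)\le\hat q\}.$$
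By [11, Proposition 1], for every $P$ and an independent test pair,
$$\mathbb P\{Y\in\widehat C(X)\mid X+bV\}\ge1-\alpha\quad\text{almost surely}.\tag{7}$$

### 3.2 Main results

**Theorem 1 (Coverage and length of the learned rule).** *Assume P1–P3, and let $\Gamma$ be a sufficiently large structural constant. With probability at least $1-\delta$,*
$$\|e_{\widetilde C}\|_2\lesssim\inf_{C\in\mathcal C}\|e_C\|_2+\varepsilon ,$$
*and $\operatorname{Len}(\widetilde C)-\operatorname{Len}(C^\star)\lesssim\varepsilon$ for every pivotal $C^\star\in\mathcal C$.*

**Theorem 2 (Cost of exact calibration).** *Assume P1, P2 and K1. Let $\widehat C$ be the RLCP band built from $C=[a_1,a_2]$, where $0\le a_1\le a_2\le1$. Then*
$$\mathbb E\|e_{\widehat C}\|_2^2+\mathbb E\big(\operatorname{Len}(\widehat C)-\operatorname{Len}(C)\big)^2\lesssim\|e_C\|_2^2+\frac1{nb^d}.$$

Neither theorem requires the candidates to be continuous in $x$ or uniformly close to a target score.

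**Proof outline.** The two factors in (5) are conditionally independent, so their product has no variance bias. The criterion splits into a term comparable to $\|e_C\|_2^2$, a linear term that the first absorbs, and a product of two centred errors. An increment of the product term has variance of order at most $\rho(C,C')/(m^2h^d)$. Chaining these increments gives the first sum in (6). The argument also applies when $mh^d$ is small and most cells are empty.

### 3.3 Example: finite lists and parametric classes

Suppose that $\log\#\mathcal C_j\le Dj$ for all $j$, where $1\le D\le m$. This covers a list of at most $e^D$ procedures fitted on other data. It also covers bands that are Lipschitz in a bounded parameter of dimension of order $D$. At fixed $\delta$, the choices $h\asymp(\sqrt D/m)^{2/(4\beta+d)}$ and $2^{-J}\asymp h^\beta$ give
$$\varepsilon\lesssim(\sqrt D/m)^{2\beta/(4\beta+d)}+\sqrt{D/m}\,\log m .$$

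## 4 Minimax Rates for a Smooth Pivotal Score

### 4.1 Setting and notation

Fix $s\ge\beta$ and $R\ge1$. A function is in the Hölder ball of order $s$ if its derivatives up to order $\lceil s\rceil-1$ are bounded by $R$, and those of that order are $(s+1-\lceil s\rceil)$-Hölder with constant $R$. Let $\mathcal B_s$ be the class of bands whose endpoints $0\le a_1\le a_2\le1$ lie in this ball.

**A1.** Some member of $\mathcal B_s$ is pivotal.

Let $\mathcal P(\beta,s)$ be the set of laws satisfying P1–P3 and A1. Let $\operatorname{Len}^\star(P)$ be the infimum of the lengths of the pivotal members of $\mathcal B_s$. Define
$$\kappa=2+\max\Big\{\frac ds,\ \frac d{2\beta},\ \frac12\Big(\frac d\beta+\frac ds-1\Big)\Big\},\qquad r_m=m^{-1/\kappa},\qquad \bar r_m=m^{-\beta/(2\beta+d)}.$$
Put $r_m^+=r_m$ if $s\ne d$, and $r_m^+=(m/\log m)^{-1/\kappa}$ if $s=d$. A *procedure* is a rule that depends measurably on $m$ observations and on independent randomness.

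### 4.2 Main results

**Theorem 3 (Upper bound).** *Take $\mathcal C=\mathcal B_s$ with minimal nets and minimal $H_j$, and let $2^{-J}\asymp h^\beta\asymp r_m^+$. For every $P\in\mathcal P(\beta,s)$, with probability at least $1-\delta$,*
$$\|e_{\widetilde C}\|_2+\big(\operatorname{Len}(\widetilde C)-\operatorname{Len}^\star(P)\big)_+\lesssim r_m^+\sqrt{\log(8/\delta)} .$$
*If K1 holds and $nb^d\ge r_m^{-2}$, the RLCP band built from $\widetilde C$ satisfies this bound, multiplied by $\delta^{-1/2}$, with probability at least $1-2\delta$. It satisfies (7) under every law.*

**Theorem 4 (Lower bound).** *There are structural constants $c>0$ and $m_0$ with the following property. For $m\ge m_0$ and every procedure $\widehat C$, there is $P\in\mathcal P(\beta,s)$ under which, with probability at least $1/8$,*
$$\|e_{\widehat C}\|_1\ge c\,r_m\qquad\text{or}\qquad \operatorname{Len}(\widehat C)\ge\operatorname{Len}^\star(P)+c .$$
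*If $\widehat C$ is always a band, the second alternative can be deleted.*

Thus, for $s\ne d$, the minimax rate is exactly $r_m$ in every $L^p$ norm with $1\le p\le2$, at any fixed confidence above $7/8$.

| Regime | Range | $r_m$ |
|---|---|---|
| Estimation | $s\le2\beta$ and $d/\beta-d/s\le1$ | $m^{-s/(2s+d)}$ |
| Mixed | $s\le d$ and $d/\beta-d/s\ge1$ | $m^{-2/(3+d/\beta+d/s)}$ |
| Testing | $s\ge\max\{d,2\beta\}$ | $m^{-2\beta/(4\beta+d)}$ |

In the first regime, the rate is that of estimating two $s$-smooth quantiles at known levels [5]. In the last, further smoothness of the band brings no gain.

The next result shows that the usual routes cannot exploit A1, even when the pivotal band is constant. Let $C^{\rm eq}(x)$ be the interval between the conditional quantiles at levels $\alpha/2$ and $1-\alpha/2$.

**Theorem 5 (Limits of the usual routes).** *There are structural constants $c>0$ and $m_0$ such that the following holds for $m\ge m_0$ and every band-valued procedure $\widehat C$. Each conclusion in (i)–(iii) has probability at least $1/8$ under some law that satisfies P1–P3 and has a constant pivotal band.*

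*(i) If $\widehat C(x)$ is a sublevel set of a score fixed in advance, at any threshold depending on $x$ and the data, then $\|e_{\widehat C}\|_1\ge c\,\bar r_m$.*

*(ii) Either $\|e_{\widehat C}\|_1\ge c\,\bar r_m$ or $\int|\widehat C(x)\triangle C^{\rm eq}(x)|\,dx\ge c$.*

*(iii) $\|e_{\widehat C}\|_\infty\ge c\,\bar r_m$.*

*(iv) If P3 is dropped, then $\|e_{\widehat C}\|_1\ge c$ with probability at least $1/8$ under some law for which one of two known constant intervals is pivotal.*

A fitted interval score within $\epsilon$ of a pivotal interval score, in uniform norm, gives a band with $\|e\|_\infty\le2\mu_{\rm up}\epsilon$. By (iii), the uniform estimation rate assumed in [7] therefore cannot beat $\bar r_m$ for such scores on this class. An integrated loss is necessary for the improvement.

**Proposition 6 (Computation and adaptation).** *(i) For fixed structural constants, the bounds of Theorem 3 are attained with a number of operations polynomial in the sample sizes.*

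*(ii) Fix $\delta$. There is a band-valued procedure, using neither $\beta$ nor $s$, that satisfies $\|e\|_2=O(r_m^+\sqrt{\log\log m})$ with probability at least $1-\delta$, uniformly over each $\mathcal P(\beta,s)$.*

**Proof structure.** In the lower bound, a rough pattern of random signs moves mass $\ell$ between the centre and the tails of $P_x$. A strip of width of order $\eta$ near one endpoint carries the same pattern. Shifting the band by $\eta$ in one direction cancels the two effects exactly. Smoothness allows the correct direction to change between regions of side $\eta^{1/s}$.

The direction is visible only through the correlation between responses inside and outside the strip. Within a cell, the information about it is the product of the information in these two groups. Taking $\eta\asymp1$ gives the testing rate, and taking $\eta\asymp\ell$ gives the other two.

We do not determine the logarithmic factor at $s=d$. Our least favourable densities are discontinuous in $y$, as P2 permits. Additional smoothness in $y$ may improve the mixed regime.

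### 4.3 Example: two regimes with a rough mixing weight

Let $P_x=(1-\lambda(x))Q_0+\lambda(x)Q_1$, where $\lambda$ is $\beta$-Hölder with constant $L/2$. Suppose that the unknown laws $Q_0,Q_1$ obey the bounds in P2, and that $Q_1$ is stochastically larger. Wherever their distribution functions differ, the conditional quantiles vary with $\lambda$.

Slide an interval of $Q_0$-mass $1-\alpha$ from the left end of $\mathcal Y$ to the right end. Its $Q_1$-mass starts at most $1-\alpha$ and ends at least $1-\alpha$. By continuity, some interval has mass $1-\alpha$ under both laws, so it is pivotal. Hence A1 holds for every $s$, and Theorem 3 gives the rate $m^{-2\beta/(4\beta+d)}$ without estimating $\lambda$.

## Appendix A. Proofs for Learning a Score by Localization

Below, $c$ and $c'$ are positive structural constants that may change between lines. Let $I_B$ indicate that $B$ is full, and put $\nu=k\pi h^{-d}$. Since $k\asymp\max\{1,mh^d\}$,
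$$\frac1\nu\lesssim\frac1m+\frac1{m^2h^d},\qquad \frac{\sqrt{\pi h^{-d}}}{\nu}\lesssim\frac1{mh^{d/2}}.\tag{8}$$
Multinomial counts are negatively associated [13]. In particular, for nonnegative functions $f_B$ that are all nondecreasing or all nonincreasing,
$$\mathbb E\prod_Bf_B(I_B)\le\prod_B\mathbb Ef_B(I_B).\tag{9}$$

**Lemma 7 (Occupancy).** *For $t\in[0,1]$,*
$$\mathbb EI_B\le c'\pi,\qquad \mathbb Ee^{ktI_B}\le e^{c'k\pi t},\qquad \mathbb Ee^{-ktI_B}\le e^{-ck\pi t}.$$

*Proof.* The first bound is a union bound over pairs of observations. By Jensen's inequality, it suffices to prove the others at $t=1$. The second is trivial if $\pi=1$. If $\pi<1$, then $k=1$ and it follows from the first.

For the third, suppose first that $p_{\min}mh^d\ge4$. The expected count is then at least $4k$, so Chernoff's bound gives $\mathbb P(I_B=0)\le q:=e^{-k/2}$. Thus
$$\mathbb Ee^{-kI_B}\le q+q^2(1-q)\le5q/4\le e^{-k/4}.$$
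Otherwise $k=1$. Requiring a point of $B$ in each half of the sample gives $\mathbb EI_B\ge(1-e^{-p_{\min}mh^d/3})^2\gtrsim\pi$. Finally, $\mathbb Ee^{-I_B}\le e^{-\mathbb EI_B/2}$. ∎

**Lemma 8 (Product of two errors).** *Let $W_1,\dots,W_k$ be i.i.d. and centred, with values in an interval of length 2 and variance at most $\eta$. Put $\xi=k^{-1/2}\sum_iW_i$. Let $Z$ be independent of $\xi$, with $\mathbb Ee^{uZ}\le e^{u^2/8}$ for all $u$. Then $\mathbb Ee^{\lambda\xi Z}\le1+c'\eta\lambda^2$ for $|\lambda|\le1$.*

*Proof.* Let $\varphi=\mathbb Ee^{uW_1/\sqrt k}$. Jensen's inequality and Hoeffding's lemma give $1\le\varphi\le e^{u^2/(2k)}$. Taylor's formula gives $\varphi-1\le\eta u^2e^{2|u|}/(2k)$. Hence
$$\mathbb Ee^{u\xi}-1\le k(\varphi-1)\varphi^{k-1}\le\tfrac12\eta u^2e^{2|u|+u^2/2}.$$
Substitute $u=\lambda Z$ and integrate, using $\mathbb P(|Z|>t)\le2e^{-2t^2}$. ∎

**Proposition 9 (Accuracy of the criterion).** *With probability at least $1-3\delta/4$, every $C\in\mathcal C_J$ satisfies*
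$$c\|e_C\|_2^2-c'(h^{2\beta}+\Psi_{m,h})\le\widehat Q(C)\le c'\big(\|e_C\|_2^2+h^{2\beta}+\Psi_{m,h}\big).$$
*The constants can be chosen independently of $\beta$.*

*Proof.* Let $\mathcal G$ record the cell of each observation. Given $\mathcal G$, the responses are independent, and those in $B$ have law $\bar P_B=P(Y\in\cdot\mid X\in B)$. For $x\in B$, put $\bar e_C(x)=\bar P_B(C(x))-(1-\alpha)$. By P3,
$$|\bar e_C(x)-e_C(x)|\le L\sqrt d\,h^\beta.\tag{10}$$
On full cells, put $\xi_C(x)=\sqrt k(\widehat P_B-\bar P_B)(C(x))$, and define $\xi'_C$ from $\widehat P_B'$ in the same way. Write $\langle f\rangle_B=h^{-d}\int_Bf$. Then $\nu\widehat Q=T_0+T_1+T_2$, where
$$T_0=k\sum_BI_B\langle\bar e_C^2\rangle_B,\qquad T_1=\sqrt k\sum_BI_B\langle\bar e_C(\xi_C+\xi'_C)\rangle_B,\qquad T_2=\sum_BI_B\langle\xi_C\xi_C'\rangle_B.$$

*Step 1: the leading term.* Let $q_C=\int\bar e_C^2\,dx$. Lemma 7 and (9) give $\mathbb Ee^{T_0}\le e^{c'\nu q_C}$ and $\mathbb Ee^{-T_0}\le e^{-c\nu q_C}$. By Markov's inequality and a union bound, except with probability $\delta/4$,
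$$c\nu q_C-H_J\le T_0\le c'\nu q_C+H_J\qquad\text{for all }C\in\mathcal C_J.$$

*Step 2: the linear term.* Given $\mathcal G$, each full cell contributes $2k$ independent centred summands to $T_1$. Each has range at most $\langle|\bar e_C|\rangle_B\le\langle\bar e_C^2\rangle_B^{1/2}$. Hoeffding's lemma gives $\mathbb E[e^{\lambda T_1}\mid\mathcal G]\le e^{\lambda^2T_0/4}$, so $\mathbb Ee^{\pm2T_1-T_0}\le1$. Except with probability $\delta/4$, therefore, $|T_1|\le(T_0+H_J)/2$ throughout $\mathcal C_J$.

*Step 3: the product term.* For two rules $C,C'$,
$$\xi_C\xi_C'-\xi_{C'}\xi'_{C'}=(\xi_C-\xi_{C'})\xi'_C+(\xi'_C-\xi'_{C'})\xi_{C'}.$$
At each $x$, Lemma 8 applies to both products with $\eta=\mu_{\rm up}|C(x)\triangle C'(x)|$. Apply Jensen's inequality over $x\in B$ and over the two products. For $|\lambda|\le1/2$, this yields
$$\mathbb E\big[e^{\lambda(T_2(C)-T_2(C'))}\mid\mathcal G\big]\le\prod_B\big(1+c'\lambda^2I_B\langle|C\triangle C'|\rangle_B\big).$$
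By (9), Lemma 7 and Cauchy–Schwarz, the expectation of the right side is at most $\exp\{c'\lambda^2\pi h^{-d}\rho(C,C')\}$. Chernoff's bound then gives
$$\mathbb P\Big\{|T_2(C)-T_2(C')|>c'\Big(\sqrt{\pi h^{-d}\rho(C,C')\,t}+t\Big)\Big\}\le2e^{-t}.$$

Let $\mathcal C_0$ consist of the empty rule, for which $T_2=0$. Link each member of $\mathcal C_j$ to a member of $\mathcal C_{j-1}$ within distance $2^{1-j}$. Apply the last display to these links with $t=H_j$. The total failure probability is at most $\sum_j2e^{-j}\delta/8\le\delta/4$. Summing along the chain and using (8) gives $|T_2|\lesssim\nu\Psi_{m,h}$ throughout $\mathcal C_J$.

*Step 4: conclusion.* Combine the three steps and divide by $\nu$. By (8), $H_J/\nu\lesssim\Psi_{m,h}$. Finally, (10) and P1 compare $q_C$ with $\|e_C\|_2^2$. ∎

### A.1 Proof of Theorem 1

By Hoeffding's inequality, except with probability $\delta/4$, all empirical lengths on $\mathcal C_J$ are within $\sqrt{H_J/m}\le\varepsilon$ of their means. Intersect this event with that of Proposition 9.

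Every $C\in\mathcal C$ has a net point $C^\circ\in\mathcal C_J$ with
$$\|e_C-e_{C^\circ}\|_2+|\operatorname{Len}(C)-\operatorname{Len}(C^\circ)|\lesssim2^{-J}\le\varepsilon.$$
The upper bound in Proposition 9 therefore gives $(\min\widehat Q)_+\lesssim\inf_{\mathcal C}\|e_C\|_2^2+\varepsilon^2$. Its lower bound then proves the coverage claim for every feasible rule.

If $C$ is pivotal, then $\widehat Q(C^\circ)\le\Gamma\varepsilon^2$ for a sufficiently large structural $\Gamma$. Thus $C^\circ$ is feasible, and $\operatorname{Len}(\widetilde C)\le\operatorname{Len}(C^\circ)+2\varepsilon$. ∎

### A.2 Proof of Theorem 2

Let $X$ be a test covariate, $\widetilde X=X+bV$, and $Z_z=\mathbb EK((X-z)/b)$. The density of $\widetilde X$ is $b^{-d}Z_z$, which vanishes outside $[-1,2]^d$. Given $\widetilde X=z$, the law of $X$ is $\Lambda_z(du)=Z_z^{-1}K((u-z)/b)P_X(du)$. Put
$$F(t\mid u)=P_u\{S_C(u,Y)\le t\},\qquad F_z(t)=\int F(t\mid u)\,\Lambda_z(du).$$
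Both functions are continuous in $t$.

*Step 1: the localized level.* Define $W(t)=\sum_{i=1}^nw_i(\mathbf 1\{S_i\le t\}-(1-\alpha))$ at the centre $z$. Its mean is $nZ_z(F_z(t)-(1-\alpha))$. Let $M_z=\sup_t|W(t)-\mathbb EW(t)|$. As in [7], symmetrize, order the scores and apply Doob's $L^2$ inequality. This gives $\mathbb EM_z^2\le64n\,\mathbb Ew_1^2\lesssim nZ_z$.

We have $W(t)\le\|K\|_\infty$ for $t<\hat q$, and $W(\hat q)\ge0$ when $\hat q$ is finite. By continuity, including when $\hat q=+\infty$,
$$|F_z(\hat q)-(1-\alpha)|\le\min\Big\{1,\frac{M_z+\|K\|_\infty}{nZ_z}\Big\}.$$
The second moment of the right side is $O(1/(nZ_z))$. Integrating against $b^{-d}Z_z\,dz$ gives
$$\mathbb E\big(F_{\widetilde X}(\hat q)-(1-\alpha)\big)^2\lesssim\frac1{nb^d}.$$

*Step 2: movement of the band.* For $t\ge0$, P2 gives
$$F(t\mid u)\ge\min\{1,F(0\mid u)+\mu_{\rm low}t\},\qquad F(-t\mid u)\le\max\{0,F(0\mid u)-\mu_{\rm low}t\}.$$
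Integrating against $\Lambda_z$ shows that, for every $t\in(-\infty,+\infty]$,
$$\min\{\alpha,\mu_{\rm low}|t|\}\le|F_z(t)-(1-\alpha)|+\int|e_C|\,d\Lambda_z.$$
Also $|\widehat C(X)\triangle C(X)|\le\min\{1,2|\hat q|\}$. Step 1 and Jensen's inequality now give
$$\mathbb E|\widehat C(X)\triangle C(X)|^2\lesssim\|e_C\|_2^2+\frac1{nb^d}.$$
This bounds the change in length and, by P2, the change in coverage. ∎

## Appendix B. Proofs of the Minimax Rates

### B.1 Proof of Theorem 3

The logarithm of the sup-norm $\eta$-covering number of a Hölder ball is $O(\eta^{-d/s})$ [22, Theorem 2.7.1]. Hence $H_j\lesssim2^{jd/s}\log(8/\delta)$.

Suppose that $s\ne d$, and write $r=r_m$, so that $m=r^{-\kappa}$. Summing the geometric series in (6) gives
$$\frac{\Psi_{m,h}}{\log(8/\delta)}\lesssim r^{\kappa-d/(2\beta)}\max\{1,r^{(1-d/s)/2}\}+r^{\kappa-d/s}+r^{2\kappa-d/\beta-d/s}.$$
Each term is at most $r^2$ by the definition of $\kappa$. If $s=d$, the first sum in (6) has an extra factor $J\lesssim\log m$. This factor is absorbed because $m=(r_m^+)^{-\kappa}\log m$.

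Theorem 1 gives the first claim. The second follows from Theorem 2 and Markov's inequality, applied conditionally on the training sample. ∎

### B.2 Technical lemmas

**The conditional laws.** Set
$$g=\tfrac14\min\{\alpha,\tfrac12-\alpha\},\qquad \tau=\tfrac14\min\{1-\mu_{\rm low},\,\mu_{\rm up}-1\},\qquad a=\alpha/2+\tau g.$$
Then $g\le1/16$ and $\tau<1/4$. For $0<\eta\le g/4$, define
$$u=\mathbf 1_{[1/2-g,\,1/2+g]}-\mathbf 1_{[0,g]\cup[1-g,1]},$$
$$v(y)=\frac{2g}\eta\Big(\mathbf 1\{\eta<|y-1+a|\le2\eta\}-\mathbf 1\{|y-1+a|\le\eta\}\Big).$$
The function $v$ is supported on the strip $\Sigma=\{y:|y-1+a|\le2\eta\}$, where $u$ vanishes. Both functions integrate to zero, and $\int(|u|+|v|)=12g\le1$.

For $\omega=\pm1$ and $|\theta|\le\tau\eta$, put
$$p_0=1+\tau u,\qquad p_{\omega,\theta}=p_0+\theta(\omega u+v).$$
These densities are within $2\tau$ of 1, so they satisfy P2 and exceed $1/2$. For $|t|\le\eta$, let $E_t=[a+t,\,1-a+t]$. Call a set $E$ *central* if $\int_Eu\ge g$.

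**Lemma 10 (Geometry).** *For measurable $E\subseteq\mathcal Y$, write $e(E)=\int_Ep_{\omega,\theta}-(1-\alpha)$.*

*(a) We have $e(E_{\omega\eta})=0$. If $\theta=0$, then $e(E_t)=0$ for all $|t|\le\eta$.*

*(b) Every interval $E$ with $|e(E)|\le g$ is central.*

*(c) Every $E$ satisfies $|E|-|E_0|\ge\tau g\,\mathbf 1\{E\text{ is not central}\}-|e(E)|-|\theta|$.*

*Proof.* (a) The interval $E_t$ contains the positive part of $u$ and avoids its negative part. Thus $\int_{E_t}u=2g$ and $\int_{E_t}p_0=1-2a+2\tau g=1-\alpha$. Direct integration gives $\int_{E_{\omega\eta}}v=-2g\omega$.

(b) Since $\big|\int_Ep_{\omega,\theta}-|E|\big|\le2\tau g+|\theta|<g$, we have $1/2+2g<|E|<1-2g$. Hence $E$ contains $[1/2-g,1/2+g]$ and meets at most one of $[0,g]$ and $[1-g,1]$.

(c) We have
$$|E|-|E_0|=\int_Ep_0-(1-\alpha)+\tau\Big(2g-\int_Eu\Big).$$
The last bracket is nonnegative, and exceeds $g$ if $E$ is not central. ∎

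**The joint laws.** Fix a smooth function $\phi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to 1 on $[1/3,2/3]^d$. Write $\phi_A$ for its rescaling to a cube $A$. The *middle* of a cube is the concentric cube with one third of its side.

Partition $\mathcal X$ into *regions* $A$ of side $\bar h=1/N_1$. Partition the middle of each region into *cells* $B$ of side $h=\bar h/(3N_2)$. Here $N_1$ and $N_2$ are integers. Assign a sign $\omega_A$ to each region and a sign $\sigma_B$ to each cell. Let $X$ be uniform, fix $0<\ell\le\tau\eta$, and set
$$p(\cdot\mid x)=p_{\omega_A,\ \ell\sigma_B\phi_B(x)}\quad\text{for }x\in B\subset A,\qquad p(\cdot\mid x)=p_0\quad\text{elsewhere}.$$

By Lemma 10(a), the band $x\mapsto E_{t(x)}$ with $t=\eta\sum_A\omega_A\phi_A$ is pivotal. It has length $|E_0|$. If $N_1=1$, the constant band $E_{\omega\eta}$ is also pivotal.

The $L^1$ distance between two conditional densities is $O(\ell\min\{1,\|x-x'\|/h\})$, and the Hölder norm of $t$ is $O(\eta\bar h^{-s})$. Thus, for a small structural $c_1\le g/4$, all these laws belong to $\mathcal P(\beta,s)$ when
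$$\eta\le c_1\bar h^s,\qquad \ell\le c_1h^\beta,\qquad \ell\le\tau\eta.\tag{11}$$

Give the signs independent uniform priors. Write $d_H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. This quantity is subadditive over products, and total variation is at most $d_H$.

**Lemma 11 (Information about a region).** *Fix a cell $B\subset A$. Condition on $\sigma_B$ and on all signs belonging to other regions. Let $\mathbb P_\pm$ be the law of the sample when, in addition, $\omega_A=\pm1$. Then*
$$d_H^2(\mathbb P_+,\mathbb P_-)\lesssim m\ell^2h^d+\min\big\{m\ell^2\bar h^d,\ \ m^2\ell^4h^d\bar h^d/\eta\big\}.$$

*Proof.* Every $p_{\omega,\theta}$ gives $\Sigma$ mass $4\eta$. Hence the joint law of the covariates and the indicators $\mathbf 1\{Y_i\in\Sigma\}$ does not depend on the signs. Condition on these variables. Then $d_H^2$ is the expectation of its conditional version, and the responses in different cells are independent. Only cells in $A$ contribute.

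Consider such a cell, with sign $\sigma$, and with $N$ responses in $\Sigma$ and $N'$ outside it. Given the signs, the two groups are independent. The first has a law $G_\sigma$ that depends only on $\sigma$. The second has a law $F_{\sigma\omega_A}$ that depends only on $\sigma\omega_A$. Their one-observation densities have the forms $(1\pm\theta v)/(4\eta)$ and $(p_0\pm\theta u)/(1-4\eta)$, with $0\le\theta\le\ell$. Therefore
$$d_H^2(G_+,G_-)\lesssim N\ell^2/\eta^2,\qquad d_H^2(F_+,F_-)\lesssim N'\ell^2.$$
The cell $B$, whose sign is fixed, contributes $O(N'\ell^2)$.

In any other cell, the law of the responses is $L_\omega=\frac12\sum_\sigma G_\sigma\otimes F_{\sigma\omega}$. Consequently,
$$L_+-L_-=\tfrac12(G_+-G_-)\otimes(F_+-F_-),\qquad L_++L_-=\tfrac12(G_++G_-)\otimes(F_++F_-).$$
Let $\Delta(P,Q)=\frac12\int(p-q)^2/(p+q)$, which satisfies $\Delta\le1$ and $d_H^2/2\le\Delta\le d_H^2$. The two factorizations give the identity
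$$\Delta(L_+,L_-)=\Delta(G_+,G_-)\,\Delta(F_+,F_-).$$
Such a cell thus contributes $O(\min\{N'\ell^2,\ NN'\ell^4/\eta^2\})$.

Finally, $\mathbb EN'\le mh^d$ and $\mathbb E[NN']\le4\eta m^2h^{2d}$. Summing over at most $(\bar h/h)^d$ cells proves the lemma. ∎

**From points to integrals.** Let $\mathcal X_0$ be the union of the middles of all cells, so $|\mathcal X_0|=9^{-d}$. The proofs below declare certain points *bad*, depending on the signs and on the output of the procedure.

**Lemma 12.** *Suppose that each $x\in\mathcal X_0$ is bad with probability at least $3/16$, averaged over a prior on the signs. Then, for some fixed signs, the bad points have measure at least $9^{-d}/16$ with probability greater than $1/8$.*

*Proof.* The bad fraction of $\mathcal X_0$ lies in $[0,1]$ and has mean at least $3/16$. It is therefore at least $1/16$ with probability at least $2/15$. Some choice of signs attains this average probability. ∎

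### B.3 Proof of Theorem 4

*Step 1: parameters.* Write $r=r_m$. Take $N_1=1$ if $\kappa=2+d/(2\beta)$, and $N_1=\lceil r^{-1/s}\rceil$ otherwise. Set
$$N_2=\lceil r^{-1/\beta}/N_1\rceil,\qquad \eta=c_1\bar h^s,\qquad \ell=c_2r.$$
Since $s\ge\beta$, we have $h\asymp r^{1/\beta}$. Also $\eta\gtrsim r$, so (11) holds for a small structural $c_2\le1$.

Since $\kappa\le2+d/\beta$, we have $m\ell^2h^d\lesssim c_2^2$. For the minimum in Lemma 11, use the first of the following cases that applies.

- If $\kappa=2+d/(2\beta)$, its second entry is of order $c_2^4r^{4+d/\beta-2\kappa}=c_2^4$.
- If $\kappa=2+d/s$, its first entry is of order $c_2^2r^{2+d/s-\kappa}=c_2^2$.
- If $2\kappa=3+d/\beta+d/s$, its second entry is of order $c_2^4r^{3+d/\beta+d/s-2\kappa}=c_2^4$.

For small $c_2$, the total variation between $\mathbb P_+$ and $\mathbb P_-$ is thus at most $1/4$. Independent randomization does not change it.

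*Step 2: a single covariate.* Call $x\in\mathcal X_0$ bad if $\widehat C(x)$ is not central or $|e_{\widehat C}(x)|\ge g\ell$. Let $B\subset A$ be the cell containing $x$. The law $P_x$ depends only on $\sigma_B$ and $\omega_A$. With $\sigma_B$ fixed, flipping $\omega_A$ changes the coverage of a central set $E$ by $2\ell\int_Eu\ge2g\ell$.

Every possible output therefore makes $x$ bad for at least one value of $\omega_A$. By Step 1, $x$ is bad with probability at least $(1-1/4)/2=3/8$. Hence Lemma 12 applies.

*Step 3: conclusion.* Work on the event given by that lemma. For a band, Lemma 10(b) shows that every bad point has $|e_{\widehat C}(x)|\ge g\ell$. Hence $\|e_{\widehat C}\|_1\gtrsim r$.

For a general rule, the same conclusion holds unless $\widehat C(x)$ is noncentral on a set of measure at least $9^{-d}/32$. In that case, Lemma 10(c) and $\operatorname{Len}^\star(P)\le|E_0|$ give
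$$\operatorname{Len}(\widehat C)-\operatorname{Len}^\star(P)\ge\tau g\,9^{-d}/32-\|e_{\widehat C}\|_1-\ell.$$
If $\|e_{\widehat C}\|_1\le r$, the right side exceeds a positive structural constant for large $m$. ∎

### B.4 Proof of Theorem 5

Take $N_1=1$ and $\eta=g/4$. Then $E_{\omega\eta}$ is a constant pivotal band and $|\omega u+v|\le8$. For (i)–(iii), choose $h\asymp\bar r_m^{1/\beta}$ and $\ell=c_2\bar r_m$, with $c_2$ small enough for P3.

Flipping one $\sigma_B$ while fixing all other signs gives squared Hellinger distance $O(m\ell^2h^d)=O(c_2^2)$. We may therefore assume that the total variation is at most $1/4$. Call $E$ *exposed to $\omega$* if $|\int_E(\omega u+v)|\ge g/2$. At $x\in\mathcal X_0\cap B$, such a set has absolute coverage error at least $g\ell/2$ for one of the two values of $\sigma_B$.

*Proof of (i).* Fix $x\in\mathcal X_0$. The possible outputs at $x$ are nested intervals. Those with $|\int_Ep_0-(1-\alpha)|>2\ell$ have absolute error at least $\ell$ for all signs.

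The remaining outputs are central, by Lemma 10(b) with $\theta=0$. Any two of them differ in measure by at most $8\ell$. A central set satisfies $\max_\omega|\int_E(\omega u+v)|\ge g$. Hence, once $64\ell\le g/2$, all the remaining outputs are exposed to one common sign.

The prior selects that sign with probability $1/2$. Thus $|e_{\widehat C}(x)|\ge g\ell/2$ with probability at least $3/16$, and Lemma 12 applies.

*Proof of (ii).* Fix $\omega=1$. Since $\int_{E_0}(u+v)=2g$, every $E$ with $|E\triangle E_0|\le g/8$ is exposed. Call $x$ bad if $|\widehat C(x)\triangle E_0|>g/8$ or $|e_{\widehat C}(x)|\ge g\ell/2$. Each $x\in\mathcal X_0$ is bad with probability at least $3/8$.

The interval $E_0$ is equal-tailed for $p_0$, so $|C^{\rm eq}(x)\triangle E_0|\le4\ell$. Apply Lemma 12. One of the two kinds of bad point accounts for at least half of their measure, which gives the two alternatives.

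*Proof of (iii).* Let $x_0$ be the centre of $\mathcal X$. Use the two laws with conditional densities $p_{\omega,\theta(x)}$, $\omega=\pm1$, where $\theta(x)=\ell(1-\|x-x_0\|/h)_+$. They satisfy P3, and their samples have squared Hellinger distance $O(c_2^2)$.

At every $x$ with $\|x-x_0\|\le h/2$, any interval has absolute error at least $g\ell/2$ under one of the laws, by Lemma 10(b). Every band thus has $\|e\|_\infty\ge g\ell/2$ under at least one of them. For small $c_2$, one of the two laws gives its corresponding event probability at least $3/8$.

*Proof of (iv).* Take $\ell=\tau\eta$ and let $N_2\to\infty$ with $m$ fixed. The bound of Lemma 11 tends to zero. Steps 2 and 3 of Section B.3 then give $\|e_{\widehat C}\|_1\ge g\ell\,9^{-d}/16$ with probability at least $1/8$. One of the known intervals $E_{\pm\eta}$ is pivotal. ∎

### B.5 Proof of Proposition 6

*Proof of (i).* Write $r=r_m^+$, and choose a depth $i_0$ with $2^{-i_0s}\asymp r$. Label each dyadic cube of side $2^{-i}$, $i\le i_0$, by two polynomials of degree at most $\lceil s\rceil-1$. In coordinates that rescale the cube to $[0,1]^d$, require their coefficients to lie in $2^{-is}\mathbb Z\cap[-R',R']$. Call a labelled tree *admissible* if each label at depth $i\ge1$ is within $R'2^{-is}$ of its parent's label, uniformly on its cube.

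The leaves define a band as follows. Replace their polynomials by step functions on a dyadic grid of mesh comparable to $r2^{-i_0}$. Round the values to multiples of $1/m$, clip them to $[0,1]$, and order them. Discretization and rounding cost $O(r)$. Let $\mathcal T$ be the resulting class.

For a large structural $R'$, the rounded Taylor polynomials of any member of $\mathcal B_s$ form an admissible tree. Thus $\mathcal T$ approximates $\mathcal B_s$ uniformly to within $O(r)$.

By equivalence of norms on polynomials, a parent label permits only $O(1)$ labels for each child. There are consequently $\exp O(2^{id})$ labellings down to depth $i$. Trees that agree to that depth give bands within $O(2^{-is})$ of each other. The proof of Theorem 3 therefore applies with $\mathcal C=\mathcal B_s\cup\mathcal T$ and $\mathcal C_J=\mathcal T$.

Both $\widehat Q$ and $m\sum_i|C(X_i)|$ are sums over leaves, and the latter is an integer between $0$ and $m^2$. For each cube, label and value of its contribution to this integer, record the least contribution to $\widehat Q$ over admissible subtrees. There are polynomially many entries. Each is computed in polynomial time, directly at a leaf and from the $2^d$ children otherwise. The root entries determine $\min\widehat Q$ and a shortest feasible band.

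*Proof of (ii).* Split the sample in two. On the first half, minimize $\widehat Q$ over a minimal $2^{-J}$-net of $\mathcal B_{s'}$, with Hölder radius $\sqrt dR$. Do this for all $J\le\log_2m$, all dyadic $h\ge m^{-2/d}$, and all positive multiples $s'\le\log m$ of $1/\log m$. This gives $O(\log^4m)$ bands.

For large $m$, some $s'\in[s-1/\log m,s]$ has $\lceil s'\rceil=\lceil s\rceil$, and its class contains $\mathcal B_s$. The count in part (i) bounds its entropies by $O(2^{jd/s'})=O(2^{jd/s})$ for $j\le\log_2m$, uniformly in this range of $s'$. Since a minimizer of $\widehat Q$ is feasible, Sections A.1 and B.1 show that the best band $C^\circ$ in the list has error $O(r_m^+)$, except with probability $\delta/2$.

On the second half, compute the criterion $\widehat Q_h$ at every resolution above. Apply Proposition 9 with $J=1$ and $\mathcal C_1$ equal to the list. A union bound over $h$ gives total failure probability at most $\delta/2$ with $H_1\asymp\log\log m$. For a large constant $\Gamma'$, define the sublists
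$$\mathcal A_h=\big\{C:\widehat Q_h(C)\le\Gamma'\big((\min\widehat Q_h)_++\Psi_{m,h}\big)\big\}.$$
Choose the largest $\hat h$ for which $\bigcap_{h\le\hat h}\mathcal A_h$ is nonempty, and output a member of this intersection.

Let $h_\star$ be the largest dyadic number at most $m^{-2/(4\beta+d)}$. For $h\le h_\star$ we have $h^{2\beta}\lesssim\Psi_{m,h}$, so Proposition 9 places $C^\circ$ in $\mathcal A_h$. Hence $\hat h\ge h_\star$, and the output belongs to $\mathcal A_{h_\star}$. By the same proposition, its squared error is at most a constant times
$$\|e_{C^\circ}\|_2^2+m^{-4\beta/(4\beta+d)}\log\log m.$$
This is $O((r_m^+)^2\log\log m)$ because $\kappa\ge2+d/(2\beta)$. ∎

## References

1. J. D. Angrist, G. W. Imbens and A. B. Krueger. Jackknife instrumental variables estimation. *J. Appl. Econometrics* 14, 1999.
2. Y. Bao, C. Zhang, Z. Wang, H. Ren and C. Zou. Shape-adaptive conditional calibration for conformal prediction via minimax optimization. arXiv:2603.23374, 2026.
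3. R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Inf. Inference* 10, 2021.
4. A. Bibaut, N. Kallus and A. Lal. Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140, 2024.
5. P. Chaudhuri. Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* 19, 1991.
6. V. Chernozhukov, K. Wüthrich and Y. Zhu. Distributional conformal prediction. *Proc. Natl. Acad. Sci.* 118, 2021.
7. A. Conrad, R. Isaev, D. Belomestny, E. Moulines and S. Samsonov. Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.
8. N. Dikkala, G. Lewis, L. Mackey and V. Syrgkanis. Minimax estimation of conditional moment models. *NeurIPS*, 2020.
9. I. Gibbs, J. J. Cherian and E. J. Candès. Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B* 87, 2025.
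10. L. Guan. Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika* 110, 2023.
11. R. Hore and R. F. Barber. Conformal prediction with local weights: randomization enables robust guarantees. *J. R. Stat. Soc. B* 87, 2025. arXiv:2310.07850.
12. Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
13. K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
14. E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 2024.
15. S. Kiyani, G. Pappas and H. Hassani. Length optimization in conformal prediction. *NeurIPS*, 2024.
16. J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B* 76, 2014.
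17. Y. Min, L. Peng and C. Zou. A unified theory of conditional coverage in weighted conformal prediction. arXiv:2605.11602, 2026.
18. I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.
19. J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.* 3, 2009.
20. Y. Romano, E. Patterson and E. J. Candès. Conformalized quantile regression. *NeurIPS*, 2019.
21. L. van der Laan, N. Kallus and A. Bibaut. Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729, 2025.
22. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
23. V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
24. J. X. Zheng. A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* 75, 1996.
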